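\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\underline{v}}
\newcommand{\uW}{\underline{W}}
\newcommand{\Pad}{\Pi_{\mathrm{ad}}}

\title{Robust Optimal Control in Infinite Horizon:\\ A Short Proof Using Lower Semi-Continuous Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of U\u{g}urlu's theorem on infinite horizon control with nested law invariant coherent risk mappings: the optimal costs are the minimal nonnegative solution of the optimality equations, and a deterministic Markov policy attains them. The dynamics are continuous, the costs are nonnegative, lower semi-continuous and possibly unbounded, and the action sets are compact and upper semi-continuous in the sense of Berge. The proof applies the Bellman operator once, to the lower semi-continuous envelope of the optimal cost. It uses no value iteration, fixed point theorem or duality, and the measurable selection it needs is constructed directly. Two examples show that the theorem fails if the action sets are only required to be compact with closed graph, or if law invariance is simply dropped.
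\end{abstract}

\section{Introduction}

For a controlled Markov process with nonnegative costs, dynamic programming should deliver two facts: the optimal cost is the least nonnegative solution of Bellman's equation, and minimizing in that equation gives an optimal policy. For expected costs this theory is classical, see \cite{St,BS,HL}, and see \cite{FKZ} for general weakly continuous models.

A risk averse controller replaces the expectation at each stage by a conditional version \cite{RS2} of a coherent risk measure \cite{ADEH}. The resulting infinite horizon problem is solved in \cite{R} for bounded costs, and in \cite{SSO,BG} for costs controlled by a weight function. In \cite{CZ}, stationary optimal policies are obtained for costs with no upper bound. U\u{g}urlu \cite[Theorem 3.1]{U} states the two facts above for time dependent models whose costs are nonnegative and lower semi-continuous (l.s.c.), with no growth condition. That theorem is our subject.

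The usual proof in this generality is by value iteration, as in \cite{B,HL,U}. One solves every finite horizon problem, lets the horizon grow, exchanges the limit with the minimum over actions by a compactness argument, and then identifies the limit with the optimal cost. Other routes need further hypotheses. The contraction argument of \cite{BG} needs a bounding function, and the recent order theoretic approach of \cite{PSY} needs globally stable policy operators.

In this paper, we work directly with the infimum $W$ of the costs of all policies. This function is not known in advance to be measurable, but its largest l.s.c.\ minorant $\uW$ always is. Let $T$ be the Bellman operator and suppress the time index. Monotonicity gives $T\uW\le W$. Since $T\uW$ is l.s.c., this improves to $T\uW\le\uW$. A policy attaining the minimum in $T\uW$ then has a cost $V$ with
\[
W\le V\le T\uW\le \uW\le W .
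\]
This one chain gives the optimality equation, the semi-continuity of $W$ and the optimal policy, and the same lemma gives minimality. No finite horizon problem is solved, and no limit is exchanged with a minimum. We also prove the one step facts on risk measures and measurable minimizers that the argument needs, so that only textbook real analysis is taken for granted.

The ingredients have a history. The step from $T\uW\le W$ to $T\uW\le\uW$ is the Knaster--Tarski argument \cite{T} in the lattice of l.s.c.\ functions; see \cite{Ka} for an order theoretic treatment of deterministic Bellman equations. Envelopes replace unknown regularity in Perron's method \cite{I}, in the weak dynamic programming principle of \cite{BT}, and in the theory of average cost (see e.g.\ \cite{FKZ}). Perron's method is applied to dynamic programming equations in \cite{DRR}. Bounding the cost of a policy by iterating an inequality is a standard step that goes back at least to \cite{St}. Our contribution is to combine these ideas so that value iteration drops out of the proof. We do not know of an earlier proof of the theorem along these lines.

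Section 2 sets up the model. It also fixes two points of interpretation in \cite{U}: upper semi-continuity has its standard meaning, and the risk mappings have the law invariant form used in the proof there. Section 3 states the theorem and Section 4 proves it. Section 5 shows that the theorem is false under the weaker reading of either point.

\section{Theoretical Background}

\subsection{Coherent Risk Measures}

Let $(\Omega,\G,\bbP)$ be an atomless probability space. A map $r:L^1(\Omega,\G,\bbP)\to\bbR$ is a \emph{coherent risk measure} if it is monotone, subadditive and positively homogeneous, and $r(Z+t)=r(Z)+t$ for $t\in\bbR$. It is \emph{law invariant} if $r(Z)$ depends only on the distribution of $Z$. For a random variable $Z$ with values in $[0,\infty]$ we put
\[
r(Z):=\sup_{m\ge1} r(Z\wedge m).
\]
This extension is monotone, and part (a) below shows that it agrees with $r$ on integrable $Z$. Part (a) is the familiar automatic continuity of risk measures (cf.\ \cite{RS1}).

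\begin{lemma}\label{lem:r}
Let $r$ be a law invariant coherent risk measure.
\begin{itemize}
\item[(a)] $r$ is continuous on $L^1$.
\item[(b)] If $0\le Z_k\uparrow Z$, then $r(Z_k)\uparrow r(Z)$.
\item[(c)] If $Z\ge0$ and $r(Z)<\infty$, then $Z<\infty$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $|r(Z)-r(Z')|\le r(|Z-Z'|)$, it suffices to find $C$ with $r(Y)\le C\,\bbE Y$ for all integrable $Y\ge0$. If there were none, we could choose $Y_k\ge0$ with $\bbE Y_k=2^{-k}$ and $r(Y_k)\ge k$. Then $r$ could not be finite at $\sum_kY_k\in L^1$.

(b) By (a), $\sup_k r(Z_k)=\sup_m\sup_k r(Z_k\wedge m)=\sup_m r(Z\wedge m)$.

(c) Suppose $\bbP(Z=\infty)\ge1/k$. Split $\Omega$ into $k$ events of equal probability, one of which, say $B$, lies in $\{Z=\infty\}$. Then $1=r(1)\le k\,r(\one_B)$, so $r(Z\wedge m)\ge m/k$ for every $m$.
\end{proof}

\subsection{Controlled Markov Chain Framework}

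For each $n\ge0$, the model of \cite{U} has the following data.
\begin{itemize}
\item The state space $X_n$ and the action space $A_n$ are complete separable metric spaces. The actions allowed at $x\in X_n$ form a nonempty set $A_n(x)\subset A_n$, and $\bbK_n:=\{(x,a):x\in X_n,\ a\in A_n(x)\}$.
\item The noise $\xi_n$ is defined on an atomless space $(\Omega^n,\G^n,\bbP^n)$ and takes values in a Borel space $S_n$. We work on the product of these probability spaces, so the noises are independent.
\item Starting from a given $x_0\in X_0$, the state moves by $x_{n+1}=F_n(x_n,a_n,\xi_n)$, where $F_n:\bbK_n\times S_n\to X_{n+1}$ is continuous.
\item The cost of stage $n$ is $c_n:\bbK_n\to[0,\infty)$.
\end{itemize}
A \emph{decision rule} at time $n$ is a Borel map $\pi_n:X_n\to A_n$ with $\pi_n(x)\in A_n(x)$ for all $x$. A \emph{policy} is a sequence $\pi=(\pi_n)_{n\ge0}$ of decision rules, and it prescribes $a_n=\pi_n(x_n)$. As in \cite{U}, policies are thus deterministic and Markov. We write $\Pi$ for the set of policies.

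\begin{assumption}\label{ass:model}
For every $n\ge0$, the cost $c_n$ is l.s.c., the sets $A_n(x)$ are compact, and $x\mapsto A_n(x)$ is upper semi-continuous (u.s.c.) in the sense of Berge: $\{x:A_n(x)\subset U\}$ is open for each open $U\subset A_n$.
\end{assumption}

If $x^k\to x$ and $a^k\in A_n(x^k)$, the distance from $a^k$ to the compact set $A_n(x)$ then tends to zero. Hence
\begin{equation}\label{eq:usc}
\text{a subsequence of $(a^k)$ converges to a point of $A_n(x)$.}
\end{equation}

\begin{remark}\label{rem:usc}
In \cite[Assumption 2.2]{U}, u.s.c.\ is explained by the condition that $x^k\to x$ and $a^k\to a$, with $a^k\in A_n$, imply $a\in A_n(x)$. Read literally, this forces $A_n(x)=A_n$, a case covered by Assumption \ref{ass:model}. Read with $a^k\in A_n(x^k)$, it says that $\bbK_n$ is closed. That is equivalent to u.s.c.\ when $A_n$ is compact, but in general it is too weak for the theorem to hold (Section \ref{sec:graph}). Weak continuity of the transition law, also assumed in \cite{U}, follows from the continuity of $F_n$.
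\end{remark}

\subsection{Conditional Risk Mappings}

Let $\F_n$ be generated by $\G^0,\dots,\G^{n-1}$, the information available when $a_n$ is chosen. For each $n$, let $r_n$ be a law invariant coherent risk measure on $L^1(\Omega^n,\G^n,\bbP^n)$. The \emph{law invariant one step conditional risk mapping} $\rho_n$ evaluates $r_n$ at the conditional distribution of its argument given $\F_n$. This is the form that $\rho_n$ has in \cite[(2.24)--(2.26)]{U}, where $r_n$ is written out in terms of quantiles, and we take it as the definition.

Since $\xi_n$ is independent of $\F_n$, every Borel $v:X_{n+1}\to[0,\infty]$ satisfies
\[
\rho_n\big(v(x_{n+1})\big)=R_nv(x_n,a_n),\qquad\text{where}\quad
R_nv(x,a):=r_n\big(v(F_n(x,a,\xi_n))\big).
\]
The operator $R_n$ is monotone, and by Lemma \ref{lem:r}(b) it preserves increasing limits.

\begin{lemma}\label{lem:R}
If $v:X_{n+1}\to[0,\infty]$ is l.s.c., so is $R_nv$. If $v$ is Borel, so is $R_nv$.
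\end{lemma}

\begin{proof}
By Lemma \ref{lem:r}(a), $r_n$ is continuous under bounded pointwise convergence. Hence $R_nv$ is continuous when $v$ is bounded and continuous. A nonnegative l.s.c.\ function is an increasing limit of nonnegative bounded continuous ones, and the first claim follows.

For fixed $m$, the real Borel functions $v$ such that $R_n(v^+\wedge m)$ is Borel include the continuous functions and are closed under pointwise limits of sequences. On a metric space, such a class contains every real Borel function \cite[Theorem 11.6]{Ke}. Since $R_nv=\sup_mR_n(v\wedge m)$ for $v\ge0$, the second claim follows.
\end{proof}

\section{Main Problem}

Fix a discount factor $\gamma>0$. For Borel $v:X_{n+1}\to[0,\infty]$ and $\pi\in\Pi$, define
\begin{align*}
T_nv(x)&:=\inf_{a\in A_n(x)}\big(c_n(x,a)+\gamma R_nv(x,a)\big),\\
T_n^\pi v(x)&:=c_n(x,\pi_n(x))+\gamma R_nv(x,\pi_n(x)).
\end{align*}
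Both operators are monotone, $T_nv\le T_n^\pi v$, and $T_n^\pi v$ is Borel. Under $\pi$, the nested cost
\[
c_n(x_n,a_n)+\gamma\rho_n\Big(c_{n+1}(x_{n+1},a_{n+1})+\dots+\gamma\rho_{N-1}\big(c_N(x_N,a_N)\big)\cdots\Big)
\]
is the function $T_n^\pi\cdots T_N^\pi0$ evaluated at $x_n$. It increases with $N$, and the cost of $\pi$ from time $n$ on is the Borel function
\[
V_n^\pi:=\lim_{N\to\infty}T_n^\pi\cdots T_N^\pi0 .
\]
Since $R_n$ preserves increasing limits,
\begin{equation}\label{eq:eval}
V_n^\pi=T_n^\pi V_{n+1}^\pi .
\end{equation}

\begin{definition}
A policy $\pi$ is \emph{admissible} if the states it generates from $x_0$ satisfy $V_n^\pi(x_n)<\infty$ a.s.\ for every $n\ge0$. With $\Pad$ the set of such policies, the \emph{optimal cost functions} are
\[
V_n^*(x):=\inf_{\pi\in\Pad}V_n^\pi(x)\in[0,\infty],\qquad x\in X_n .
\]
\end{definition}

\begin{assumption}\label{ass:finite}
Some policy $\pi\in\Pad$ has $V_0^\pi(x_0)<\infty$.
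\end{assumption}

The following is \cite[Theorem 3.1]{U}. It is stated there for $0<\gamma<1$, but the upper bound plays no role.

\begin{theorem}\label{thm:main}
In the model of Section 2, let $\gamma>0$ and let Assumptions \ref{ass:model} and \ref{ass:finite} hold.
\begin{itemize}
\item[(a)] The functions $V_n^*$ are l.s.c.\ and solve the optimality equations $V_n^*=T_nV_{n+1}^*$. That is, for all $n\ge0$ and $x_n\in X_n$,
\begin{equation}\label{eq:opt}
V_n^*(x_n)=\inf_{a_n\in A_n(x_n)}\Big(c_n(x_n,a_n)+\gamma\rho_n\big(V_{n+1}^*(x_{n+1})\big)\Big).
\end{equation}
They are the pointwise minimal nonnegative solution: if Borel functions $v_n:X_n\to[0,\infty]$ satisfy $v_n\ge T_nv_{n+1}$ for all $n$, then $v_n\ge V_n^*$ for all $n$.
\item[(b)] There is a policy $\pi^*\in\Pad$ such that $\pi_n^*(x_n)$ attains the infimum in \eqref{eq:opt} for all $n\ge0$ and $x_n\in X_n$, and $V_n^{\pi^*}=V_n^*$ for all $n$.
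\end{itemize}
\end{theorem}

\section{Proof of Main Result}

Assumption \ref{ass:model} is in force throughout this section. The first lemma is classical (see \cite{Sch,BS}). We prove it by the standard device of breaking ties lexicographically.

\begin{lemma}\label{lem:select}
Let $u:\bbK_n\to[0,\infty]$ be l.s.c. Then $u^*(x):=\inf_{a\in A_n(x)}u(x,a)$ is l.s.c., and some decision rule $f$ satisfies $u(x,f(x))=u^*(x)$ for all $x\in X_n$.
\end{lemma}

\begin{proof}
Replacing $u$ by $\arctan u$, we may assume that $u$ is finite. For closed $C\subset A_n$, put
\[
u_C(x):=\min\{u(x,a):a\in A_n(x)\cap C\},\qquad \min\emptyset:=\infty .
\]
Suppose $x^k\to x$ and $u_C(x^k)\le t<\infty$. By \eqref{eq:usc}, a subsequence of the corresponding minimizers converges to some $a\in A_n(x)\cap C$, and $u(x,a)\le t$. So every $u_C$ is l.s.c., and in particular $u^*=u_{A_n}$ is.

Let $(U_j)_{j\ge1}$ be a base of open sets of $A_n$, and put $\varphi:=\sum_j3^{-j}\one_{U_j}$. This function is l.s.c. Its $j$th ternary digit $\lfloor3^j\varphi\rfloor \bmod 3$ is $\one_{U_j}$, so it is also injective. Hence, on the nonempty compact set of minimizers of $u(x,\cdot)$, it is smallest at exactly one point $f(x)$. For $t\in\bbR$ and the closed set $C=\{\varphi\le t\}$,
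\[
\{x:\varphi(f(x))\le t\}=\{x:u_C(x)=u^*(x)\},
\]
which is a Borel set. Thus $\varphi\circ f$ is Borel, and so are its digits $\one_{U_j}\circ f$. Therefore $f$ is Borel.
\end{proof}

For any function $v:X_n\to[0,\infty]$, let $\uv$ be the supremum of all l.s.c.\ functions $w$ with $0\le w\le v$. Then $\uv$ is l.s.c., hence Borel, and it is the largest l.s.c.\ minorant of $v$. The next lemma is the main step.

\begin{lemma}\label{lem:envelope}
Let $v_n:X_n\to[0,\infty]$, $n\ge0$, be functions, not necessarily measurable, such that $T_n\uv_{n+1}\le v_n$ for all $n$. Then there is $\pi\in\Pi$ with
\[
V_n^\pi\le T_n^\pi\uv_{n+1}=T_n\uv_{n+1}\le\uv_n\qquad\text{for all }n\ge0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:R}, $c_n+\gamma R_n\uv_{n+1}$ is l.s.c. Lemma \ref{lem:select} gives decision rules $\pi_n$ with $T_n^\pi\uv_{n+1}=T_n\uv_{n+1}$, and shows that this function is l.s.c. Being an l.s.c.\ minorant of $v_n$, it is at most $\uv_n$. Using this at times $N,N-1,\dots,n+1$, we get
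\[
T_n^\pi\cdots T_N^\pi0\le T_n^\pi\cdots T_N^\pi\uv_{N+1}\le T_n^\pi\uv_{n+1}.
\]
Now let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $W_n:=\inf_{\pi\in\Pi}V_n^\pi$. Every policy $\pi$ has $V_{n+1}^\pi\ge\uW_{n+1}$, so \eqref{eq:eval} gives $V_n^\pi\ge T_n\uW_{n+1}$. Hence $W_n\ge T_n\uW_{n+1}$, and Lemma \ref{lem:envelope} yields a policy $\pi^*$ with
\[
W_n\le V_n^{\pi^*}\le T_n^{\pi^*}\uW_{n+1}=T_n\uW_{n+1}\le\uW_n\le W_n\qquad\text{for all }n\ge0 .
\]
Equality holds throughout. So each $W_n$ is l.s.c., and
\[
W_n=V_n^{\pi^*}=T_n^{\pi^*}W_{n+1}=T_nW_{n+1}.
\]

If Borel functions $v_n\ge0$ satisfy $v_n\ge T_nv_{n+1}$ for all $n$, then also $v_n\ge T_n\uv_{n+1}$. Lemma \ref{lem:envelope} gives a policy $\pi$ with $v_n\ge V_n^\pi\ge W_n$.

It remains to check that $\pi^*$ is admissible, since then $V_n^*=W_n$ and both (a) and (b) follow. By Assumption \ref{ass:finite}, $V_0^{\pi^*}(x_0)=W_0(x_0)<\infty$. By \eqref{eq:eval} and Lemma \ref{lem:r}(c), if $V_n^{\pi^*}(x)<\infty$, then $V_{n+1}^{\pi^*}\big(F_n(x,\pi_n^*(x),\xi_n)\big)<\infty$ a.s. As $\xi_n$ is independent of $x_n$, induction gives $V_n^{\pi^*}(x_n)<\infty$ a.s.\ for every $n$.
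\end{proof}

\section{Examples}

The two examples below are not part of the proof. They show that the weaker readings of the hypotheses of \cite{U} make part (b) false. In both, $0<\gamma<1$, $X_n=[0,1]$, $A_n=\bbR$, and the first stage is
\[
A_0(x)=[0,1],\qquad c_0(x,a)=|a|,\qquad F_0(x,a,s)=a .
\]
Unless stated otherwise, $A_n(x)=\{0\}$, $c_n=0$ and $F_n=0$ for $n\ge1$, and each $\rho_n$ is the conditional expectation. Every policy is admissible, and the optimality equation at time $0$ asks us to minimize
\begin{equation}\label{eq:first}
a+\gamma V_1^*(a),\qquad a\in[0,1].
\end{equation}

\subsection{Action Sets with a Closed Graph}\label{sec:graph}

Let $A_1(0)=\{0\}$, $A_1(x)=\{0,1/x\}$ for $x>0$, and $c_1(x,a)=|1-xa|$. The costs are continuous, the action sets are compact, and $\bbK_1=\{(x,a):a(1-xa)=0\}$ is closed. We have $V_1^*(0)=1$ and $V_1^*(x)=0$ for $x>0$. The infimum of \eqref{eq:first} is $0$, and it is not attained.

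The cause is that $V_1^*$ is not l.s.c., so the semi-continuity claim in \cite[Lemma 4.1]{U} needs an additional condition such as \eqref{eq:usc}. That minima can lose semi-continuity in this way is known from \cite{LH}.

\subsection{Risk Mappings without Law Invariance}

Let $\xi_1$ take the values $0$ and $1$ with equal probability, let $x_2=\xi_1$, and let $c_2(x,a)=x$. Assumption \ref{ass:model} holds. Let $\rho_1$ be the conditional Average-Value-at-Risk at level $1/2$ on the event $\{x_1=0\}$, and the conditional expectation elsewhere. This mapping satisfies the four axioms of \cite[Definition 2.2]{U}, but it is not a function of the conditional distribution alone. The two risk measures give $\xi_1$ the values $1$ and $1/2$, so $V_1^*(0)=\gamma$ and $V_1^*(x)=\gamma/2$ for $x>0$. The infimum of \eqref{eq:first} is $\gamma^2/2$, and again it is not attained.

\end{document}
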